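# A Short Convergence Proof for the Modified Hybrid Steepest-Descent Method with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\ne\emptyset$ be the common fixed-point set of finitely many nonexpansive mappings on a real Hilbert space, and let $F$ be strongly monotone and Lipschitzian on the union of their ranges. Zeng, Wong and Yao showed that the cyclic hybrid steepest-descent method converges in norm to the solution of the variational inequality for $F$ on $C$. They assume a fixed-point condition on the cyclic products, an asymptotic angle condition on the iterates, and suitably bounded, slowly varying steps with divergent sum. We give a short, self-contained proof. It rests on one comparison between two runs of the algorithm with different steps, and needs no lemma on perturbed recursive inequalities. We also correct two slips in the printed hypotheses.

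**Key Words:** Hybrid steepest-descent methods, variable parameters, variational inequalities, nonexpansive mappings, strong convergence, Hilbert space.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T_1,\dots,T_N:H\to H$ are nonexpansive, with
$$C=\bigcap_{i=1}^N \operatorname{Fix}(T_i)\ne\emptyset .$$
The operator $F:H\to H$ satisfies, for some $\kappa,\eta>0$,
$$\|Fy-Fz\|\le\kappa\|y-z\|,\qquad \langle Fy-Fz,y-z\rangle\ge\eta\|y-z\|^2,\qquad y,z\in\bigcup_{i=1}^N T_i(H). \tag{1}$$
The set $C$ is closed, convex and contained in this union. Hence there is exactly one $u^*\in C$ with
$$\mathrm{VI}(F,C):\qquad \langle F(u^*),v-u^*\rangle\ge0,\qquad v\in C$$
(see, e.g., Ref. 1).

Yamada (Ref. 1) introduced the hybrid steepest-descent method to find $u^*$ without projecting onto $C$. It extends the iterations of Halpern, Wittmann and Bauschke (Refs. 2–4). Continue the mappings periodically, $T_{n+N}=T_n$. With variable parameters, the method reads as follows.

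**Algorithm.** Given $u_0\in H$, $\{\lambda_n\}\subset(0,1)$ and $\{\mu_n\}\subset(0,2\eta/\kappa^2)$, put $a_n=\lambda_n\mu_n$ and
$$u_n=T_nu_{n-1}-a_nF(T_nu_{n-1}),\qquad n\ge1. \tag{2}$$

Xu and Kim (Ref. 5) treated constant $\mu_n$ with $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\lambda_n/\lambda_{n+N}\to1$. Zeng, Wong and Yao (Ref. 6, Theorem 3.2) let $\mu_n$ vary and replaced $\lambda_n\to0$ by an angle condition. Their result is Theorem 3.1 below.

Their proof follows that of Xu and Kim. It has five steps and uses four lemmas stated without proof. Three separate recursive estimates are derived: one for boundedness, one for $u_{n+N}-u_n$, and one for convergence. The first is solved by induction. The other two are solved by the lemma on inequalities $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$ (Ref. 7).

The same pattern underlies Chancelier's general treatment of related schemes (Ref. 8). Aoyama and Kimura (Ref. 9) give a short reduction to Halpern's iteration, whose convergence must then be proved separately. Körnlein (Ref. 10) removes weak compactness from Yamada's proof through a much longer quantitative analysis.

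Our proof starts from the observation that the constant sequence $u^*$ and the delayed sequence $u_{n-N}$ are themselves runs of (2), with steps $0$ and $a_{n-N}$. Compare $\{u_n\}$ with any other run. At each index, either their distance shrinks by a definite factor, or it satisfies an inequality in which the preceding distance does not appear. Only indices of the second kind matter in the limit.

This alternative (Lemma 2.1) replaces all three recursive estimates, the induction and the lemma of Ref. 7. Once a weak limit has been taken, the proof ends without returning to the iteration. Apart from the existence of $u^*$, the only theorem used is that bounded sequences in $H$ have weakly convergent subsequences.

Several ingredients are inherited:

- The contraction estimate for $I-a_nF$ is classical and appears in Ref. 1.
- Comparing $u_{n+N}$ with $u_n$ and then taking a weak cluster point comes from Refs. 3–5, and the angle condition is used as in Ref. 6.
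- Identifying the weak limit as a fixed point is Opial's computation (Ref. 11).
- Inequality (4) below is modelled on the one satisfied by Browder's implicit approximants (Ref. 12).
- Going back to the last exceptional index is a device of Maingé (Ref. 13), who uses the last index of increase.

Our contribution is the two-run alternative and the shortening it allows.

## 2. Preliminaries

Consider the following conditions on the parameters:

(i) $\sum_n\lambda_n=\infty$;

(ii) $|\mu_n-\eta/\kappa^2|\le\sqrt{\eta^2-c\kappa^2}/\kappa^2$ for all $n$ and some $c\in(0,\eta^2/\kappa^2)$;

(iii) $\mu_{n+N}-(\lambda_n/\lambda_{n+N})\mu_n\to0$, that is, $(a_n-a_{n-N})/\lambda_n\to0$.

Squaring shows that (ii) means $\mu_n(2\eta-\mu_n\kappa^2)\ge c$. This persists when $c$ is decreased, so we take $c\le1$. Put $\gamma_n=c\lambda_n/2\in(0,1/2)$. Since $a_n\le\mu_n$,
$$1-a_n(2\eta-a_n\kappa^2)\le1-c\lambda_n\le(1-\gamma_n)^2. \tag{3}$$

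**Lemma 2.1.** Assume (i) and (ii), and let $\{u_n\}$ be given by (2). Let $m\ge0$, and let $\{v_n\}_{n\ge m}$ satisfy
$$v_n=T_nv_{n-1}-b_nF(T_nv_{n-1}),\qquad n>m,$$
with arbitrary real $b_n$. Put
$$x_n=u_n-v_n,\qquad e_n=\frac{4(b_n-a_n)}{c\lambda_n}\,F(T_nv_{n-1}),$$
and call an index $n>m$ *critical* if
$$\|x_n\|^2\le\langle e_n,x_n\rangle. \tag{4}$$
Then either $x_n\to0$, or $\limsup\|x_n\|$ (possibly infinite) is the limit of $\|x_n\|$ along an increasing sequence of critical indices. In particular,
$$\limsup_{n\to\infty}\|x_n\|\le\limsup_{n\to\infty}\|e_n\|. \tag{5}$$

**Proof.** With $y=T_nu_{n-1}$ and $z=T_nv_{n-1}$, we have
$$x_n-\tfrac12\gamma_ne_n=y-z-a_n(Fy-Fz).$$
Take squared norms and use (1), (3) and $\|y-z\|\le\|x_{n-1}\|$ to get
$$\|x_n\|^2-\gamma_n\langle e_n,x_n\rangle\le(1-\gamma_n)^2\|x_{n-1}\|^2 .$$
If $n$ is not critical, the left side is at least $(1-\gamma_n)\|x_n\|^2$, so
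$$\|x_n\|^2\le(1-\gamma_n)\|x_{n-1}\|^2 .$$

If only finitely many indices are critical, this gives $x_n\to0$, because $\sum\gamma_n=\infty$. Otherwise it gives $\|x_n\|\le\|x_{j(n)}\|$ for large $n$, where $j(n)\to\infty$ is the last critical index not exceeding $n$. This proves the alternative. Finally, (4) implies $\|x_n\|\le\|e_n\|$, which yields (5). ∎

## 3. Convergence of the Algorithm with Variable Parameters

Write $S_n=T_{n+N}\cdots T_{n+1}$. This mapping is nonexpansive and depends only on $n$ modulo $N$.

**Theorem 3.1** (Zeng, Wong and Yao). Let $F$ satisfy (1), and let $\{u_n\}$ be generated by (2) with parameters satisfying (i)–(iii). Suppose that
$$\operatorname{Fix}(S_n)=C,\qquad n=0,\dots,N-1, \tag{6}$$
and that
$$\limsup_{n\to\infty}\,\langle S_nu_n-u_{n+N},\,S_nu_n-u_n\rangle\le0. \tag{B}$$
Then $\|u_n-u^*\|\to0$.

**Remark 3.1.** It is not assumed that $\lambda_n\to0$. For $N=1$, condition (6) is automatic, and one obtains the single-mapping result of Ref. 6 (Theorem 3.1 there).

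**Proof of Theorem 3.1.**

*Step 1. $\{u_n\}$ is bounded and $S_nu_n-u_n\to0$.*

In Lemma 2.1 take $v_n=u^*$ and $b_n=0$. Then $e_n=-(4\mu_n/c)F(u^*)$ is bounded, so $\{u_n\}$ is bounded by (5). Since
$$\|F(T_nu_{n-1})-F(u^*)\|\le\kappa\|u_{n-1}-u^*\|,$$
the sequence $\{F(T_nu_{n-1})\}$ is bounded too.

Next take $v_n=u_{n-N}$ and $b_n=a_{n-N}$, with $m=N$. Now $e_n\to0$ by (iii), so $u_n-u_{n-N}\to0$ by (5). The claim follows from (B) and the identity
$$\|S_nu_n-u_n\|^2+\|S_nu_n-u_{n+N}\|^2=\|u_{n+N}-u_n\|^2+2\langle S_nu_n-u_{n+N},S_nu_n-u_n\rangle .$$

*Step 2. $u_n\to u^*$.*

Suppose not. Lemma 2.1, with $v_n=u^*$ and $b_n=0$, gives $r>0$ and an infinite set $J$ of indices such that
$$r\le\|u_n-u^*\|^2\le(4\mu_n/c)\,\langle F(u^*),u^*-u_n\rangle,\qquad n\in J .$$
Passing to an infinite subset, we may assume that along $J$ the mapping $S_n$ is a single mapping $S$ and $u_n$ converges weakly to some $q$. As $0<\mu_n<2\eta/\kappa^2$, we get
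$$\langle F(u^*),u^*-q\rangle>0. \tag{7}$$
On the other hand, weak convergence, Step 1 and the nonexpansiveness of $S$ give, in turn,
$$\|q-Sq\|^2=\lim_{n\in J}\big(\|u_n-Sq\|^2-\|u_n-q\|^2\big)=\lim_{n\in J}\big(\|Su_n-Sq\|^2-\|u_n-q\|^2\big)\le0 .$$
Thus $q\in\operatorname{Fix}(S)=C$, and (7) contradicts $\mathrm{VI}(F,C)$. ∎

**Remark 3.2.** Hypotheses (1) and (6) are the ones that the proof in Ref. 6 uses. The printed wording differs in two places, and in each the literal statement is false. In both examples below, $\eta=\kappa=\mu_n=1$, $c=1/2$ and $\lambda_n=1/(n+1)$, so (i)–(iii) hold.

(a) The inequalities in (1) are printed only for points of $C$, but Lemma 3.1 of Ref. 6 applies them throughout the range of the nonexpansive mapping. Assuming them only on $C$ is not enough. Take $H=\mathbb R$, $N=1$, $T_1=-I$ and $F=0$. The inequalities hold trivially on $C=\{0\}$, and (B) holds. Yet $u_n=(-1)^nu_0$ diverges for $u_0\ne0$.

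(b) Condition (10) of Ref. 6 lists the cyclic shifts of $T_1T_2\cdots T_N$. The algorithm and its proof involve those of $T_N\cdots T_2T_1$, as in (6) and in Yamada's theorem (see Ref. 10, Theorem 1.3). The two conditions coincide for $N\le2$.

For $N=3$, take $H=\mathbb R^2$ and
$$T_1(s,t)=(s,-t),\qquad T_2(s,t)=(t,s),\qquad T_3=T_1T_2,\qquad Fx=x-(1,0).$$
Then $C=\{0\}$ and every cyclic shift of $T_1T_2T_3$ equals $-I$, so the printed condition holds. Every $S_n$ equals $I$, so (B) holds. However, $w_n=(n+1)u_n$ satisfies $w_n=T_nw_{n-1}+(1,0)$, whence $w_{3k+3}=w_{3k}+(2,-1)$. Therefore $u_{3k}\to(2/3,-1/3)\notin C$.

## 4. Applications to the Choice of Parameters

Condition (B) involves the iterates. The following complement, which is not needed for Theorem 3.1, expresses it in terms of the parameters and $F(u^*)$. The necessity of vanishing steps goes back to Halpern (Ref. 2); for a convergence criterion in a related setting, see Ref. 14.

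**Theorem 4.1.** Assume (1), (i)–(iii) and (6), and let $\{u_n\}$ be generated by (2). The following are equivalent:

(a) condition (B) holds;

(b) $u_n\to u^*$ in norm;

(c) $\lambda_n\to0$ or $F(u^*)=0$.

**Proof.** Theorem 3.1 shows that (a) implies (b).

Assume (b). Then $T_nu_{n-1}\to u^*$, so $F(T_nu_{n-1})\to F(u^*)$ and
$$a_nF(T_nu_{n-1})=T_nu_{n-1}-u_n\to0 .$$
If $F(u^*)\ne0$, then $a_n\to0$. Since (ii) gives $\mu_n\ge c/(2\eta)$, we obtain $\lambda_n\to0$. This proves (c).

Assume (c), and note that $\|S_nu_n-u_n\|\le2\|u_n-u^*\|$. The boundedness argument in Step 1 did not use (B). Hence both vectors in the inner product in (B) are bounded, and $M=\sup_n\|F(T_nu_{n-1})\|$ is finite.

If $F(u^*)=0$, then (5), with $v_n=u^*$ and $b_n=0$, gives $u_n\to u^*$. So the second vector tends to $0$. If $\lambda_n\to0$, then (2) and nonexpansiveness give
$$\|S_nu_n-u_{n+N}\|\le M(a_{n+1}+\dots+a_{n+N})\to0 .$$
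In either case (B) holds. ∎
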